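\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\gbts}{\mathbf{gbts}}
\newcommand{\wgbts}{\mathbf{wgbts}}
\newcommand{\cdgs}{\mathbf{cdgs}}
\newcommand{\wcdgs}{\mathbf{wcdgs}}
\newcommand{\bts}{\mathbf{bts}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\kb}{\mathcal{K}}
\newcommand{\ins}{\mathcal{I}}
\newcommand{\jns}{\mathcal{J}}
\newcommand{\mach}{\mathbb{M}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\red}{\mathit{red}}
\newcommand{\blue}{\mathit{blue}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\nm}{\mathit{nm}}
\newcommand{\el}{\mathit{el}}
\newcommand{\pth}{\mathit{path}}

\begin{document}

\title{Weakly Greedy Existential Rule Sets: Undecidable Membership and the Scope of Derivation-Graph Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
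\titlerunning{Weakly Greedy Existential Rule Sets}
\institute{}
\maketitle

\begin{abstract}
Lyon and Rudolph related the (weakly) greedy bounded-treewidth sets of existential rules, $\gbts$ and $\wgbts$, to two classes defined by derivation graphs, $\cdgs$ and $\wcdgs$, and asked whether membership is decidable. We settle this question for the weak classes. For rules with one head atom and arity at most two, all four classes coincide and membership is decidable. Allowing arity three, or a second head atom, makes membership in $\wgbts$ and in $\wcdgs$ $\Pi^0_1$-complete. For a given database, weak greediness is decidable for single-head rules of any arity, and $\Pi^0_1$-complete for binary rules with unrestricted heads. We also show that, with the definitions as originally stated, the equalities $\gbts=\cdgs$ and $\wgbts=\wcdgs$ hold for single-head rules and fail with two head atoms. Two changes to the definitions restore them for all rule sets.
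\end{abstract}

\section{Introduction}

Existential rules are implications whose conclusions may postulate new elements. They are a standard language for ontologies and database dependencies. A knowledge base pairs a database with a finite set of such rules, and the basic reasoning task is to determine whether it entails a Boolean conjunctive query (BCQ).

Since BCQ entailment is undecidable in general~\cite{CLM81}, one works with classes of rule sets for which it is decidable. Each class raises a second question: can we tell whether a rule set belongs to it? For \emph{concrete} classes, such as guarded rules, inspecting the syntax is enough. For the \emph{abstract} classes of finite expansion sets, finite unification sets and bounded-treewidth sets ($\bts$), membership is undecidable~\cite{BLMS11}. Larroque and Mani\`ere~\cite{LM26} recently showed that $\bts$ membership stays undecidable inside a recognizable class with decidable entailment.

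Other classes are defined by the shape of derivations. A rule set is a \emph{greedy bounded-treewidth set} ($\gbts$) if all its derivations are greedy~\cite{BMRT11,TBMR12}. The complexity of entailment for $\gbts$ is known~\cite{RTBM14}, and the class is not finitely controllable~\cite{OT26}. Lyon and Rudolph~\cite{LR23} introduced the weak variant $\wgbts$, which asks for one greedy derivation of each derivable instance. Using the derivation graphs of Baget et al.~\cite{BLMS11}, they also defined \emph{(weakly) cycle-free derivation graph sets}, $\cdgs$ and $\wcdgs$. Their main theorem states that $\gbts=\cdgs$ and $\wgbts=\wcdgs$, and that entailment is decidable for these classes. They proposed using these characterizations to study whether membership is decidable. We know of no later work on this question for $\wgbts$.

We determine where the two equalities hold and where the second one can be made effective (see Table~\ref{tab:results}). Our contributions are as follows.
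\begin{enumerate}
\item We classify membership in $\wgbts$ and $\wcdgs$ for every arity bound $a\geq2$ and every bound $k\geq1$ on the number of head atoms. For $(a,k)=(2,1)$ all four classes coincide and are decidable. In every other case both problems are $\Pi^0_1$-complete (Theorem~\ref{thm:main}). Hence no decidable, or even semi-decidable, criterion captures $\wgbts$.
\item For a given database, weak greediness is decidable for single-head rules of any arity. It is $\Pi^0_1$-complete for binary rules with unrestricted heads, even for a fixed one-atom database (Theorem~\ref{thm:kb}).
\item With the definitions as stated in~\cite{LR23}, both equalities hold for single-head rules and both fail with two head atoms. We identify the changes under which they hold in general (Theorem~\ref{thm:graphs}). We also give a new proof of $\gbts\neq\wgbts$, because the witness in~\cite{LR23} is not $\wgbts$.
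\end{enumerate}

\begin{table}[t]
\centering
\caption{Summary of the results on membership.}\label{tab:results}
\begin{tabular}{l|l|l|l}
arity bound & head atoms & is $\rs$ in $\wgbts$ (in $\wcdgs$)? & is $(\db,\rs)$ weakly greedy?\\\hline
$2$ & one & decidable & decidable\\
$\geq3$ & one & $\Pi^0_1$-complete & decidable\\
$\geq2$ & any number & $\Pi^0_1$-complete (two suffice) & $\Pi^0_1$-complete
\end{tabular}
\end{table}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:greedy} develops two transformations of derivations and compares $\gbts$ with $\wgbts$. Section~\ref{sec:graphs} treats derivation graphs, Section~\ref{sec:member} treats membership, and Section~\ref{sec:concl} lists open cases. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelims}

\noindent{\bf Syntax.} We use the setting of~\cite{LR23}. Terms are constants, variables or nulls. An \emph{instance} is a set of atoms over constants and nulls. A \emph{database} is a finite instance without nulls. Homomorphisms fix all constants.

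\medskip\noindent{\bf Existential rules.} A \emph{rule} $\rho$ has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, where $\body(\rho)=\varphi$ and $\head(\rho)=\psi$ are conjunctions of atoms over variables and constants, which we also treat as sets. The \emph{frontier} $\fr(\rho)$ consists of the variables occurring in both. A \emph{rule set} is a finite set of rules. It is an \emph{$(a,k)$-rule set} if its predicates have arity at most $a$ and its heads have at most $k$ atoms. It is \emph{single-head} if every head is one atom. A \emph{knowledge base} (KB) $\kb=(\db,\rs)$ consists of a database and a rule set.

\medskip\noindent{\bf Derivations.} A \emph{derivation} of $\ins_n$ from $\kb$ is a sequence
$$\delta=\ins_0,(\rho_1,h_1,\ins_1),\dots,(\rho_n,h_n,\ins_n)$$
in which $\ins_0=\db$, $\rho_i\in\rs$, $h_i$ is a homomorphism from $\body(\rho_i)$ to $\ins_{i-1}$, and $\ins_i=\ins_{i-1}\cup H_i$. Here $H_i$ is the image of $\head(\rho_i)$ under an extension of $h_i$ that sends the existential variables to distinct nulls not occurring in $\ins_{i-1}$. These nulls are \emph{born} at step $i$. Their names are arbitrary, and a rule may be applied repeatedly with the same homomorphism. A step is \emph{idle} if $\ins_i=\ins_{i-1}$.

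The \emph{bag} $N_i$ is the set of nulls in $H_i$, and $F_i$ is the set of nulls in $h_i(\fr(\rho_i))$. Thus $N_i$ consists of $F_i$ and the nulls born at step $i$. We put $N_0=F_0=\emptyset$.

\medskip\noindent{\bf Computability.} $\Sigma^0_1$ is the class of semi-decidable problems and $\Pi^0_1$ is the class of their complements. Completeness refers to many-one reductions. We use three classical results.

First, a \emph{two-counter machine} has configurations $(q,n_1,n_2)$ and finitely many transitions $(q,\mathit{op},i,q')$ with $i\in\{1,2\}$. Such a transition changes state $q$ to $q'$ and increments $n_i$ ($\mathit{op}=\mathrm{inc}$), decrements a positive $n_i$ ($\mathrm{dec}$), or checks that $n_i=0$ ($\mathrm{test}$). The machine \emph{halts on $m$} if it can reach the state $q_{\mathrm{halt}}$ from $(q_{\mathrm{init}},m,0)$. We fix a machine $\mach$ whose set of halting inputs is $\Sigma^0_1$-complete~\cite{Min67}.

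Second, the \emph{Post correspondence problem} is $\Sigma^0_1$-complete~\cite{Pos46,Min67}. It asks whether two given non-erasing morphisms $\Gamma^*\to\Delta^*$ agree on some non-empty word.

Third, given a monadic second-order (MSO) sentence over a relational signature and a number $w$, one can decide whether the sentence has a finite model of treewidth at most $w$~\cite{Cou90,See91}.

\section{Greediness}\label{sec:greedy}

We state greediness for knowledge bases as well as for rule sets, since several of our results hold for each database separately.

\begin{definition}[Greediness~\cite{TBMR12,LR23}]
Step $i$ of a derivation is \emph{greedy} if $F_i\subseteq N_j$ for some $j<i$. A derivation is greedy if all its steps are. A KB is \emph{greedy} if all its derivations are greedy, and \emph{weakly greedy} if every derivable instance has a greedy derivation. A rule set $\rs$ is $\gbts$ (respectively $\wgbts$) if $(\db,\rs)$ is greedy (respectively weakly greedy) for every database $\db$.
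\end{definition}

Call step $i$ \emph{guarded} if $F_i$ is empty or all its members occur in one atom of $\ins_{i-1}$. This holds in particular when $|F_i|\leq1$. Guarded steps are greedy, because an atom containing a null belongs to some earlier $H_j$.

A non-greedy step can sometimes be avoided by giving birth to a null in a different way. The following rule set $\rs_{\mathrm{sep}}$ shows how, and it is the model for both reductions in Section~\ref{sec:member}.
$$
\begin{array}{ll@{\qquad}ll}
(\mathrm S1)& d(o)\to\exists xy\,e(x,y) & (\mathrm S4)& e(x,y)\to\exists z\,g(x,y,z)\\
(\mathrm S2)& e(x,y)\to\exists z\,f(y,z) & (\mathrm S5)& g(x,y,z)\to f(y,z)\\
(\mathrm S3)& e(x,y)\land f(y,z)\to g(x,y,z)
\end{array}
$$
Applying (S1), (S2), (S3) to $\{d(c)\}$ is not greedy, since $x$ and $z$ share no bag before the last step. Applying (S1), (S4), (S5) derives the same instance greedily.

\begin{proposition}\label{prop:sep}
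$\rs_{\mathrm{sep}}$ is $\wgbts$ and is not $\gbts$.
\end{proposition}

\begin{remark}
The separation is stated in~\cite[Theorem~1]{LR23} with the witness
$$
\begin{array}{l@{\qquad}l}
p(x)\to\exists yz\,q(x,y,z), & p(x)\land r(y)\to\exists zwuv\,(q(x,z,w)\land s(y,u,v)),\\
r(x)\to\exists yz\,s(x,y,z), & q(x,y,z)\land s(w,u,v)\to\exists o\,t(x,y,w,u,o).
\end{array}
$$
This rule set is not $\wgbts$. From $\{p(a),r(b)\}$ derive $s(b,u,v)$ and, for $i=0,1$, the atoms $q(a,y_i,z_i)$ and $t(a,y_i,b,u,o_i)$. In a greedy derivation of this instance, each $y_i$ must share a bag with $u$ before its $t$-atom is produced. This requires $y_i$ and $u$ to be born together. But $u$ is born only once, along with at most one $q$-atom.
\end{remark}

Our first transformation moves some births to the front of a derivation.

\begin{lemma}[Replay Lemma]\label{lem:replay}
Let $\delta$ and $\delta'$ be derivations from $\kb$ of $\ins$ and $\jns$, respectively, with $\jns\subseteq\ins$. Suppose that $H_i\subseteq\jns$ for each step $i$ of $\delta$ at which a null of $\jns$ is born. Then $\delta'$, followed by those steps of $\delta$ with $H_i\not\subseteq\jns$, is a derivation of $\ins$.
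\end{lemma}

Our second transformation creates cycles. The \emph{link graph} $\Lambda_i$ has the nulls of $\ins_i$ as vertices, and two distinct nulls are adjacent if both lie in some $N_j$ with $j\leq i$. The link graph of a derivation of length $n$ is $\Lambda_n$. For single-head rules, two nulls are adjacent exactly when they occur in a common atom, so the link graph depends only on the derived instance. Step $i$ is a \emph{bridge} if $F_i$ meets two connected components of $\Lambda_{i-1}$.

\begin{lemma}[Doubling Lemma]\label{lem:double}
If a derivation from $\kb$ contains a bridge, then some derivation from $\kb$ has an induced $4$-cycle in its link graph.
\end{lemma}

Greedy derivations with binary single-head rules have acyclic link graphs. Together with the lemma, this shows that the ternary predicate in $\rs_{\mathrm{sep}}$ cannot be avoided with single-head rules.

\begin{theorem}\label{thm:collapse}
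A KB with a $(2,1)$-rule set is weakly greedy if and only if it is greedy. Hence $\gbts$ and $\wgbts$ coincide on $(2,1)$-rule sets.
\end{theorem}

\section{Derivation Graphs}\label{sec:graphs}

We recall the definitions of~\cite{LR23} in our notation. Whenever two arcs would have the same endpoints, we merge them and unite their labels. This convention is implicit in~\cite{LR23}, whose proofs require that no label is lost.

\begin{definition}[Derivation Graph~\cite{BLMS11,LR23}]
The \emph{derivation graph} $G_\delta$ has nodes $X_0,\dots,X_n$, with $\mathrm{At}(X_0)=\db$ and $\mathrm{At}(X_i)=\ins_i\setminus\ins_{i-1}$. Let $M_i$ be the set of nulls in $\mathrm{At}(X_i)$. For each atom $\alpha\in\body(\rho_i)$ containing a frontier variable and each $j<i$ with $h_i(\alpha)\in\mathrm{At}(X_j)$, there is an arc $(X_j,X_i)$. Its label consists of the nulls to which $h_i$ maps the frontier variables of $\alpha$.
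\end{definition}

\begin{definition}[Reducibility~\cite{LR23}]
There are three \emph{reduction operations}.
\begin{itemize}
\item $(\mathsf{ar})$ deletes an arc with empty label.
\item $(\mathsf{tr})$ takes two distinct arcs into one node and a null in both labels, and deletes that null from one label.
\item $(\mathsf{cr})$ takes two arcs into $X_i$, not necessarily distinct, with labels $L$ and $L'$, and an index $\ell<i$ with $L\cup L'\subseteq M_\ell$. It replaces the arcs by an arc $(X_\ell,X_i)$ labeled $L\cup L'$.
\end{itemize}
A derivation $\delta$ is \emph{reducible} if these operations can turn $G_\delta$ into a graph without undirected cycles. A KB is \emph{cycle-free} if all its derivations are reducible, and \emph{weakly cycle-free} if every derivable instance has a reducible derivation. Requiring this for all databases defines $\cdgs$ and $\wcdgs$, respectively.
\end{definition}

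The passage from greediness to reducibility is the argument of Lyon and Rudolph. It needs a hypothesis, because $M_i$ may be smaller than $N_i$.

\begin{lemma}\label{lem:greedyred}
Suppose that each rule has a single head atom or has an existential variable in every head atom. Then every greedy derivation is reducible.
\end{lemma}

In the other direction, a node in a graph without undirected cycles may still have several parents. So a reducible derivation need not be greedy. The next lemma limits how it can fail to be.

\begin{lemma}\label{lem:forest}
In a reducible derivation, (1) the link graph has no induced $4$-cycle, and (2) every non-greedy step is a bridge.
\end{lemma}

Combining this with the Doubling Lemma excludes non-greedy steps from every cycle-free KB. For single-head rules the $4$-cycle is visible in the instance, so the argument also applies to the weak classes. With two head atoms there are counterexamples:
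\begin{align*}
\rs_\dagger&=\{\,(\mathrm S1),\quad e(x,y)\to\exists z\,(f(y,z)\land e(x,y)),\quad e(x,y)\land f(y,z)\to g(x,z)\,\},\\
\rs_\ddagger&=\{\,d(o)\to\exists x\,p(x),\quad d(o)\to\exists y\,q(y),\quad p(x)\land q(y)\to p'(x)\land q'(y)\,\}.
\end{align*}

\begin{theorem}\label{thm:graphs}
\begin{enumerate}
\item Every cycle-free KB is greedy. Hence $\cdgs\subseteq\gbts$.
\item A single-head KB is (weakly) cycle-free if and only if it is (weakly) greedy. Hence $\gbts=\cdgs$ and $\wgbts=\wcdgs$ on single-head rule sets.
\item $\rs_\dagger$ is $\gbts$ but not $\wcdgs$, and $\rs_\ddagger$ is $\wcdgs$ but not $\wgbts$. Hence both equalities fail on $(2,2)$-rule sets.
\item If $\mathrm{At}(X_i)$ is redefined as $H_i$ for $i\geq1$, then $\gbts=\cdgs$ on all rule sets. If, in addition, reducibility requires that every node ends with at most one parent, then also $\wgbts=\wcdgs$ on all rule sets.
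\end{enumerate}
\end{theorem}

The appendix of~\cite{LR23} argues as though both changes in part~4 had been made, and with both changes the equalities are theirs. Our results on membership in $\wcdgs$ are proved for the definitions as stated. By part~4 they hold for the doubly amended definitions too. The decidability of entailment in~\cite{LR23} is unaffected, since the bags of a greedy or reducible derivation, extended by the constants, always form a tree decomposition of bounded width.

\section{Membership}\label{sec:member}

A failure of weak greediness is witnessed by a database and a finite instance, and such a witness can be checked. This gives the upper bound.

\begin{lemma}\label{lem:upper}
Membership in $\wgbts$, membership in $\wcdgs$, and weak greediness of a given KB are in $\Pi^0_1$.
\end{lemma}

\noindent{\bf Small heads.} We add conditions to (S3) and (S4). The first will fire only if the instance contains what looks like a halting run of $\mach$. The second, which is the greedy substitute, will fire only on detecting a fault in the encoding of that run. Encoding computations in data and detecting faulty encodings by rules is a technique from Datalog~\cite{GMSV93}, and key constraints are a known source of undecidability for recursive queries~\cite{CR03}.

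The difficulty is that a violation of functionality involves an inequality, which a rule body cannot express. We obtain an inequality test from the freedom to choose another derivation. Each element is born red or blue, and it can acquire the other color only after the null $z$ exists. Suppose the final instance gives both colors to $v$ and $w$. Then we can make $v$ red and $w$ blue before $z$ is born exactly when $v\neq w$.

We use unary predicates $d$, $\zero$ and one for each state of $\mach$, binary predicates $e,f,\red,\blue,\nm,p_0,p_1,p_2$, and a predicate $g$. Abbreviate
$$\el(u_1,\dots,u_n):=\bigwedge_{j=1}^n\big(\red(y,u_j)\land\blue(y,u_j)\big),\qquad S_i(u,v):=p_i(u,o)\land\nm(v,o),$$
where $o$ is a new variable at each occurrence. In an instance, $S_i(u,v)$ \emph{holds} if it holds for some value of $o$. The relation $S_0$ leads from a number to its predecessor, and $S_1,S_2$ lead from a configuration to its counter values. Further, let
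\begin{gather*}
\theta_{\mathrm{inc}}:=S_0(v',v),\qquad\theta_{\mathrm{dec}}:=S_0(v,v'),\qquad\theta_{\mathrm{test}}:=\zero(v)\land\zero(v'),\\
\chi_i:=S_i(u,v)\land S_i(u,w)\land\red(y,v)\land\blue(y,w)\quad(i=0,1,2),\\
\chi_3:=\zero(u)\land S_0(u,v).
\end{gather*}
For $m\in\mathbb N$, the $(3,1)$-rule set $\rs_m$ consists of the rules below. Here $\kappa,\kappa'$ range over $\{\red,\blue\}$, $r$ over $\{\nm,p_0,p_1,p_2\}$, $\chi$ over $\chi_0,\dots,\chi_3$, and $(q,\mathit{op},i,q')$ over the transitions of $\mach$, with $j=3-i$.
\begin{align}
&d(o)\to\exists xy\,e(x,y)\tag{A1}\\
&e(x,y)\to\exists z\,f(y,z)\tag{A2}\\
&e(x,y)\to\exists u\,\kappa(y,u)\tag{A3}\\
&\kappa(y,u)\to\zero(u),\qquad\kappa(y,u)\land d(o)\to r(u,o)\tag{A4}\\
&f(y,z)\land\kappa(y,u)\to\kappa'(y,u)\tag{A5}\\
&\el(u,v_0,\dots,v_m)\land\zero(v_0)\land{\textstyle\bigwedge_{n=1}^m}S_0(v_n,v_{n-1})\notag\\
&\qquad{}\land S_1(u,v_m)\land S_2(u,v_0)\to q_{\mathrm{init}}(u)\tag{A6}\\
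&\el(u,u',v,v',w)\land q(u)\land S_i(u,v)\land S_j(u,w)\notag\\
&\qquad{}\land S_i(u',v')\land S_j(u',w)\land\theta_{\mathit{op}}\to q'(u')\tag{A7}\\
&e(x,y)\land f(y,z)\land\el(u)\land q_{\mathrm{halt}}(u)\to g(x,y,z)\tag{A8}\\
&e(x,y)\land\chi\to\exists z\,g(x,y,z)\tag{A9}\\
&g(x,y,z)\to f(y,z)\tag{A10}
\end{align}
The $(2,2)$-rule set $\rs'_m$ is obtained by changing the head of (A8) to $g(x,z)$, changing the head of (A9) to $\exists z\,(f(y,z)\land g(x,z))$, and dropping (A10).

\begin{lemma}\label{lem:machine}
If $\mach$ does not halt on $m$, then $\rs_m$ and $\rs'_m$ are both $\wgbts$ and $\wcdgs$. If $\mach$ halts on $m$, then neither of them is $\wgbts$ or $\wcdgs$.
\end{lemma}

\noindent{\bf A given database.} The reduction above uses one constant for each counter value. For single-head rules the database has to vary: over a fixed set of constants, the instances that matter have bounded treewidth, and having a greedy derivation is an MSO property.

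With larger heads, two nulls can share a bag without the instance recording it. A derivation can use this to align two words and find a mismatch. We adapt the classical proof that universality of rational relations is undecidable~\cite{FR68}.

Let $P$ be a correspondence problem with morphisms $\mu_{12},\mu_{13}\colon\Gamma^*\to\Delta^*$. We use three \emph{tracks}, with alphabets $\Gamma_1=\Gamma\cup\{\bar\sigma\mid\sigma\in\Gamma\}$ and $\Gamma_2=\Gamma_3=\Delta\cup\{\#\}$. The new letters $\bar\sigma$ and $\#$ are \emph{final}. Put $\mu_{1t}(\bar\sigma)=\mu_{1t}(\sigma)\#$, and let $\mu_{23}$ be the identity. A word is \emph{complete} if its last letter, and no other, is final. Each $\mu_{st}$ preserves completeness, and $P$ is solvable if and only if there are complete words $W_1,W_2,W_3$ with $\mu_{st}(W_s)=W_t$ for all $s<t$.

Take a binary predicate $n_s$ for each track and a binary predicate $l_\sigma$ for each letter. For $W=\sigma_1\cdots\sigma_m$, abbreviate
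$$\pth_s(u,W):=\bigwedge_{j=1}^m\big(l_{\sigma_j}(u_{j-1},u_j)\land n_s(y,u_j)\big),$$
where $u_0=u$ and $u_1,\dots,u_m$ are new variables at each occurrence. The rule set $\rs_P$ consists of the following rules, in which all variables occurring only in the head are existentially quantified.
\begin{align}
&d(o)\to e(x,y)\land n_1(y,r_1)\land n_2(y,r_2)\land n_3(y,r_3)\tag{B1}\\
&n_s(y,u)\to\pth_s(u,\sigma)\tag{B2}\\
&e(x,y)\to f(y,z)\tag{B3}\\
&e(x,y)\land n_s(y,u)\land n_t(y,v)\notag\\
&\qquad\to e(x,y)\land\pth_s(u,\sigma)\land\pth_t(v,\mu_{st}(\sigma))\tag{B4}\\
&e(x,y)\land n_s(y,u)\land n_t(y,v)\notag\\
&\qquad\to e(x,y)\land f(y,z)\land\pth_s(u,\sigma)\land\pth_t(v,V)\tag{B5}\\
&e(x,y)\land f(y,z)\land{\textstyle\bigwedge_{s=1}^3}\big(n_s(y,v_s)\land l_{\tau_s}(u_s,v_s)\big)\notag\\
&\qquad\to e(x,y)\land f(y,z)\land\mathit{done}(y)\tag{B6}
\end{align}
Here $s,t$ are tracks, with $s<t$ in (B4) and (B5), $\sigma\in\Gamma_s$, and each $\tau_s\in\Gamma_s$ is final. In (B5), $V$ ranges over the words over $\Gamma_t$ of length at most $|\mu_{st}(\sigma)|$ that are not prefixes of $\mu_{st}(\sigma)$.

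\begin{lemma}\label{lem:post}
If $P$ is unsolvable, then $\rs_P$ is $\wgbts$. If $P$ is solvable, then $(\{d(c)\},\rs_P)$ is not weakly greedy.
\end{lemma}

\begin{theorem}\label{thm:kb}
Weak greediness of a given KB is decidable for single-head rules of any arity. For rules of arity at most two with unrestricted heads it is $\Pi^0_1$-complete, even for the fixed database $\{d(c)\}$.
\end{theorem}

Together, these results give the main theorem.

\begin{theorem}\label{thm:main}
Fix $a\geq2$ and $k\geq1$, and consider $(a,k)$-rule sets.
\begin{enumerate}
\item If $(a,k)=(2,1)$, then $\gbts$, $\cdgs$, $\wgbts$ and $\wcdgs$ coincide, and membership is decidable.
\item Otherwise, membership in $\wgbts$ and membership in $\wcdgs$ are $\Pi^0_1$-complete. Hardness holds for constant-free rule sets over a fixed finite signature in which all rules but one are fixed.
\end{enumerate}
\end{theorem}

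\section{Conclusion}\label{sec:concl}

For binary single-head rules, weak greediness adds nothing to greediness and can be decided. A third argument position or a second head atom makes it $\Pi^0_1$-complete. The classes $\wgbts$ and $\wcdgs$ are then not recursively enumerable, so no refinement of derivation graphs can give a membership test or a sound and complete effective proof system for them. For single-head rules, one can still test the database at hand.

Two cases remain open. One is membership for unary predicates with several head atoms. The other is weak greediness of a given KB when heads have two atoms, or some other fixed number. We have also not determined the complexity of the decidable cases.

\begin{thebibliography}{99}
\bibitem{BLMS11} Baget, J.-F., Lecl\`ere, M., Mugnier, M.-L., Salvat, E.: On rules with existential variables: Walking the decidability line. Artif. Intell. 175(9--10), 1620--1654 (2011)
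\bibitem{BMRT11} Baget, J.-F., Mugnier, M.-L., Rudolph, S., Thomazo, M.: Walking the complexity lines for generalized guarded existential rules. In: IJCAI, pp. 712--717 (2011)
\bibitem{CR03} Calvanese, D., Rosati, R.: Answering recursive queries under keys and foreign keys is undecidable. In: KRDB. CEUR Workshop Proceedings, vol. 79 (2003)
\bibitem{CLM81} Chandra, A.K., Lewis, H.R., Makowsky, J.A.: Embedded implicational dependencies and their inference problem. In: STOC (1981)
\bibitem{Cou90} Courcelle, B.: The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. Inf. Comput. 85(1), 12--75 (1990)
\bibitem{FR68} Fischer, P.C., Rosenberg, A.L.: Multitape one-way nonwriting automata. J. Comput. Syst. Sci. 2(1), 88--101 (1968)
\bibitem{GMSV93} Gaifman, H., Mairson, H., Sagiv, Y., Vardi, M.Y.: Undecidable optimization problems for database logic programs. J. ACM 40(3), 683--713 (1993)
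\bibitem{Gav74} Gavril, F.: The intersection graphs of subtrees in trees are exactly the chordal graphs. J. Comb. Theory B 16(1), 47--56 (1974)
\bibitem{LM26} Larroque, L., Mani\`ere, Q.: Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349 (2026)
\bibitem{LR23} Lyon, T.S., Rudolph, S.: Derivation-graph-based characterizations of decidable existential rule sets. In: JELIA (2023). We refer to the version with appendix, arXiv:2307.08481
\bibitem{Mar09} Marnette, B.: Generalized schema-mappings: From termination to tractability. In: PODS (2009)
\bibitem{Min67} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
\bibitem{OT26} Ostropolski-Nalewaja, P., Thomazo, M.: Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461 (2026)
\bibitem{Pos46} Post, E.L.: A variant of a recursively unsolvable problem. Bull. Amer. Math. Soc. 52, 264--268 (1946)
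\bibitem{RTBM14} Rudolph, S., Thomazo, M., Baget, J.-F., Mugnier, M.-L.: Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485 (2014)
\bibitem{See91} Seese, D.: The structure of the models of decidable monadic theories of graphs. Ann. Pure Appl. Log. 53(2), 169--195 (1991)
\bibitem{TBMR12} Thomazo, M., Baget, J.-F., Mugnier, M.-L., Rudolph, S.: A generic querying algorithm for greedy sets of existential rules. In: KR, pp. 96--106 (2012)
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:greedy}}

When discussing a step, we often denote the image of a variable by the same letter. A step is \emph{at} a term if it maps the variable $y$ to that term.

\begin{proof}[of Proposition~\ref{prop:sep}]
We have already seen a non-greedy derivation. In any derivation, an $e$-atom either belongs to the database or consists of two nulls born together. So all steps are guarded, except possibly (S3)-steps at a null $y$. For such a step, $x$ is determined by $y$. By induction on the derivation, $z$ was born at $y$ by (S2) or (S4).

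For each such $z$ born by (S2), replace its birth by (S4) followed by (S5). This only produces $g(x,y,z)$ earlier, so the final instance is unchanged. All (S3)-steps at nulls are now idle. Deleting them leaves only guarded steps. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:replay}]
We show by induction that, after steps $1,\dots,i$ of $\delta$ have been performed or skipped, the current instance is $\jns\cup\ins_i$. This is clear for a skipped step. For any other step, the image of the body lies in $\ins_{i-1}$, and the nulls to be born occur neither in $\ins_{i-1}$ nor, by assumption, in $\jns$. So the step can be performed. The final instance is $\jns\cup\ins=\ins$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:double}]
Let step $i$ be a bridge. Choose $t,u\in F_i$ in different components of $\Lambda_{i-1}$, and let $Z$ be the component of $t$. Perform the first $i-1$ steps twice, using disjoint copies $v^0$ and $v^1$ of each null $v$, and let $\jns$ be the result.

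For $b,b'\in\{0,1\}$, let $\pi_{bb'}$ map a null $v$ to $v^b$ if $v\in Z$, and to $v^{b'}$ otherwise. The nulls of any atom of $\ins_{i-1}$ lie in one component, so $\pi_{bb'}$ is a homomorphism from $\ins_{i-1}$ to $\jns$. Apply $\rho_i$ with each of the four homomorphisms $\pi_{bb'}\circ h_i$. Now $t^b$ is adjacent to $u^{b'}$ for all $b,b'$. No bag contains both copies of a null, so the cycle $t^0,u^0,t^1,u^1$ is induced. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:collapse}]
A greedy KB is weakly greedy. For the converse, note that each bag has at most two nulls. If no null is born at a greedy step $i$, then $N_i=F_i$ lies in an earlier bag and no edge is added. Otherwise at most one edge is added, and one of its endpoints is new. So the link graph of a greedy derivation is a forest.

Suppose some derivation has a non-greedy step $i$. Then $F_i$ consists of two nulls that are not adjacent in $\Lambda_{i-1}$. If they lie in one component, $\Lambda_i$ has a cycle. If not, Lemma~\ref{lem:double} gives a derivation whose link graph has a cycle. Since the link graph depends only on the instance, in both cases some derivable instance has no greedy derivation. \qed
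\end{proof}

\section{Proofs for Section~\ref{sec:graphs}}

The following two properties hold in $G_\delta$ by definition, and each reduction operation preserves them.
\begin{itemize}
\item[(I1)] If $(X_j,X_i)$ is an arc, then $j<i$ and its label is contained in $M_j\subseteq N_j$.
\item[(I2)] The union of the labels of the arcs into $X_i$ is $F_i$.
\end{itemize}

\begin{proof}[of Lemma~\ref{lem:greedyred}]
For each step $i$ we find $\ell<i$ with $F_i\subseteq M_\ell$. If $F_i=\emptyset$, take $\ell=0$. Otherwise $F_i\subseteq N_j$ for some $1\leq j<i$. If every head atom of $\rho_j$ has an existential variable, all atoms of $H_j$ are new and $\ell=j$ works. If $H_j$ is a single atom, take the first step $\ell\leq j$ that produces it.

While $X_i$ has at least two parents, apply $(\mathsf{cr})$ with this $\ell$ to two distinct arcs into $X_i$. This is allowed by (I2) and lowers the number of parents. In the end each node has at most one parent. There is then no undirected cycle, since the node of largest index on a cycle would have two parents. \qed
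\end{proof}

\begin{proof}[of Lemma~\ref{lem:forest}]
Let $G$ be a forest obtained by reducing $G_\delta$. For a null $t$, put $T_t=\{X_j\mid t\in N_j\}$. If $X_j\in T_t$ and $t$ is not born at step $j$, then $t\in F_j$. By (I1) and (I2), $X_j$ then has a parent in $T_t$. So each node of $T_t$ is joined to the birth node of $t$ by a path in $T_t$ with decreasing indices. In particular, $T_t$ is a subtree of $G$.

(1) This is the usual argument for intersection graphs of subtrees~\cite{Gav74}. Suppose $t_0,u_0,t_1,u_1$ is an induced cycle. The subtrees $T_{t_0}$ and $T_{t_1}$ are disjoint and lie in one component of $G$, so some edge lies on every path between them. Both $T_{u_0}$ and $T_{u_1}$ contain such a path. Hence they intersect, and $u_0$ is adjacent to $u_1$, a contradiction.

(2) Let step $i$ be non-greedy. By (I1), no label of an arc into $X_i$ contains $F_i$. By (I2), there are distinct parents $X_j,X_{j'}$ whose arcs into $X_i$ have non-empty labels. Suppose $F_i$ lies in one component $Z$ of $\Lambda_{i-1}$. For each $t\in Z$, the nodes of $T_t$ with index below $i$ form a connected set. These sets intersect for nulls adjacent in $\Lambda_{i-1}$, so their union is connected. It contains $X_j$ and $X_{j'}$ but not $X_i$. Thus $G$ has a cycle, a contradiction. \qed
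\end{proof}

\begin{proof}[of Theorem~\ref{thm:graphs}]
(1) Suppose a cycle-free KB has a derivation with a non-greedy step. That step is a bridge by Lemma~\ref{lem:forest}(2). By Lemmas~\ref{lem:double} and~\ref{lem:forest}(1), some derivation is not reducible, a contradiction.

(2) By Lemma~\ref{lem:greedyred} and part~(1), it remains to show that a weakly cycle-free single-head KB is weakly greedy. Take a reducible derivation of a given derivable instance. If it were not greedy, Lemmas~\ref{lem:forest}(2) and~\ref{lem:double} would give a derivable instance $\jns$ with an induced $4$-cycle in its link graph. All derivations of $\jns$ have that link graph, so none is reducible by Lemma~\ref{lem:forest}(1). This contradicts the assumption.

(3) For $\rs_\dagger$, an $e$-atom is in the database or consists of two nulls born together. So all steps are guarded, except steps of the third rule at a null $y$. For such a step, $f(y,z)$ was produced by the second rule from the unique atom $e(x,y)$, with bag $\{x,y,z\}$. Hence $\rs_\dagger$ is $\gbts$.

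Now take any derivation of $\{d(c),e(x,y),f(y,z),g(x,z)\}$ from $\{d(c)\}$. It has exactly three non-idle steps $i<j<k$, with $M_i=\{x,y\}$, $M_j=\{y,z\}$, $F_j=\{x,y\}$ and $F_k=\{x,z\}$. By (I1) and (I2), every reduced graph contains the arcs $(X_i,X_j)$, $(X_i,X_k)$ and $(X_j,X_k)$. So $\rs_\dagger$ is not $\wcdgs$.

For $\rs_\ddagger$, take any derivation of $\{d(c),p(x),q(y),p'(x),q'(y)\}$ from $\{d(c)\}$. The first step $i$ using the third rule has $F_i=\{x,y\}$, and all earlier bags have at most one null. So $\rs_\ddagger$ is not $\wgbts$.

Given any derivation with $\rs_\ddagger$, delete its idle steps, and then delete the arcs with empty label from its graph. Each remaining arc leads from the birth of a null to a step of the third rule using that null. Suppose there is a cycle, and let $X_i$ be its node of largest index. Its two neighbors on the cycle are the births of the nulls $x$ and $y$ that it uses. Each of them has another neighbor on the cycle, which is an earlier step of the third rule. So $p'(x),q'(y)\in\ins_{i-1}$ and step $i$ is idle, a contradiction. Hence $\rs_\ddagger$ is $\wcdgs$.

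(4) After the first change, (I1) and (I2) still hold, and so do Lemma~\ref{lem:forest} and part~(1). Now $M_j=N_j$, so the proof of Lemma~\ref{lem:greedyred} applies to every greedy derivation and leaves each node with at most one parent. Conversely, if each node of a reduced graph has at most one parent, (I1) and (I2) show that the derivation is greedy. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:member}}

\begin{proof}[of Lemma~\ref{lem:upper}]
An idle step $i$ has $N_i=F_i$. In a greedy derivation this set lies in an earlier bag, so deleting the step preserves greediness.

Deleting it also preserves reducibility. In a reduction we may remove arcs with empty label as soon as they appear. A later $(\mathsf{cr})$ using such an arc is then applied to its other arc alone, or omitted if both labels are empty. The result is a subgraph of the original result. An idle node has $M_i=\emptyset$, so it never has an outgoing arc in this reduction. It can be deleted, together with its incoming arcs and the operations on them.

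A finite instance $\ins$ has finitely many derivations from a given KB without idle steps, and they can be listed. Greediness of each is decidable. So is reducibility, as only finitely many labeled graphs can be reached. Hence we can decide whether $\ins$ is derivable but has no greedy (or no reducible) derivation. Enumerating all $\ins$, and for rule sets also all $\db$, semi-decides the complements of the three problems. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:machine}]
We treat $\rs_m$ and $\rs'_m$ together.

\medskip\noindent\emph{Case 1: $\mach$ does not halt on $m$.} Both rule sets satisfy the hypothesis of Lemma~\ref{lem:greedyred}, so it suffices to prove membership in $\wgbts$. Let $\delta$ derive $\ins$ from an arbitrary database $\db$. A \emph{hub} is a null born as the second argument of an (A1)-head. Induction on $\delta$ gives the following facts.
\begin{enumerate}
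\item[(a)] Every $d$-atom is in $\db$. Every $e$-atom is in $\db$ or has the form $e(x,y)$, where $y$ is a hub and $x$ is the null born with it.
\item[(b)] If $y$ is a hub and $\kappa(y,u)\in\ins$, then $u$ was born by (A3) at $y$, and $\kappa'(y',u)\in\ins$ implies $y'=y$.
\item[(c)] If $y$ is a hub and $f(y,z)\in\ins$, or in the case of $\rs_m$ some $g(x,y,z)\in\ins$, then $z$ was born by (A2) or (A9) at $y$.
\end{enumerate}
By (a), in every step other than an (A8)-step at a hub, the nulls in the image of the frontier lie in the image of one body atom. Such a step is guarded in every derivation in which it occurs.

For a hub $y$, let $U_y$ be the set of all $u$ with $\red(y,u),\blue(y,u)\in\ins$. Call $y$ \emph{faulty} if one of the following holds in $\ins$:
\begin{itemize}
\item $S_i(u,v)$ and $S_i(u,w)$ for some $i\in\{0,1,2\}$ and $u,v,w\in U_y$ with $v\neq w$;
\item $\zero(u)$ and $S_0(u,v)$ for some $u,v\in U_y$.
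\end{itemize}
Say that $v\in U_y$ \emph{has value $n$} if an $S_0$-path of length $n$ inside $U_y$ leads from $v$ to an element satisfying $\zero$.

\smallskip\noindent\emph{Claim.} Let $y$ be a hub that is not faulty, let $u\in U_y$, and let $q(u)\in\ins$ for a state $q$. Then $\mach$ reaches from $(q_{\mathrm{init}},m,0)$ a configuration $(q,n_1,n_2)$ such that, for $i=1,2$, the element $u$ has an $S_i$-successor in $U_y$ with value $n_i$.

\smallskip
By (b), $u$ is a null, so the state atom is not in $\db$. We use induction on the first step that produces it. This step applies (A6) or (A7), and by (b) it is at $y$. So all arguments of $\el$ are mapped into $U_y$. For (A6) the claim is immediate.

For (A7), use the notation of that rule. The induction hypothesis for its premise $q(u)$ gives a reachable configuration $(q,n_1,n_2)$. Successors in $U_y$ are unique, so $v$ has value $n_i$ and $w$ has value $n_j$.
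\begin{itemize}
\item If $\mathit{op}=\mathrm{inc}$, then $v'$ has value $n_i+1$.
\item If $\mathit{op}=\mathrm{dec}$, then $v$ has the $S_0$-successor $v'$, so $\zero(v)$ fails and $n_i>0$. By uniqueness of successors, $v'$ has value $n_i-1$.
\item If $\mathit{op}=\mathrm{test}$, then $\zero(v)$ holds, so $v$ has no $S_0$-successor in $U_y$ and $n_i=0$. Also $v'$ has value $0$.
\end{itemize}
In each case the transition is enabled, and $v'$ and $w$ are the required successors of $u'$. This proves the claim.

\smallskip
Call a hub \emph{critical} if $\delta$ applies (A8) at it. As $\mach$ does not halt on $m$, the claim shows that every critical hub is faulty. We build a derivation $\delta'$ from $\db$, using the null names of $\ins$. For each critical hub $y$ in turn, choose witnesses $u,v,w$ (or $u,v$) of a fault and do the following.
\begin{enumerate}
\item Create $e(x,y)$ by (A1), as in $\delta$.
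\item Create each distinct witness by (A3), making $w$ blue and the others red. For a fault of the first kind, $v$ is red because $v\neq w$.
\item Use (A4) to add the $\zero$-, $p_i$- and $\nm$-atoms of $\ins$ that witness the fault. They contain nulls, so $\delta$ also produced them by (A4), and the required $d$-atoms are in $\db$. Now one of the formulas $\chi$ is satisfied at $y$.
\item For each $z$ used by an (A8)-step of $\delta$ at $y$, create $z$ by (A9). In the case of $\rs_m$, follow this by (A10). This produces $f(y,z)$ and the $g$-atom of that (A8)-step, both of which are in $\ins$.
\item Since there is at least one such $z$, use (A5) to give each witness its second color.
\end{enumerate}
By (a)--(c), the nulls created in this way are pairwise distinct, also across hubs. So $\delta'$ is a derivation of some $\jns\subseteq\ins$, and it does not use (A8).

Suppose a step of $\delta$ gives birth to a null of $\jns$. It applies (A1), (A3), (A2) or (A9). Its head is in $\jns$: by item~1 for (A1), by items~2 and~5 for (A3), and by item~4 for the other two. So Lemma~\ref{lem:replay} applies. By item~4, it skips every (A8)-step at a hub. The resulting derivation of $\ins$ has only guarded steps and is greedy.

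\medskip\noindent\emph{Case 2: $\mach$ halts on $m$.} Take a halting run with configurations $(q^t,n^t_1,n^t_2)$ for $0\leq t\leq T$, and let $B$ be its largest counter value. Put $\db=\{d(c_0),\dots,d(c_B)\}$.

Derive $e(x,y)$ and $f(y,z)$. Using (A3) and (A5), create nulls $v_0,\dots,v_B$ and $u_0,\dots,u_T$, each with both colors. Using (A4), add exactly the atoms
$$\zero(v_0),\qquad\nm(v_n,c_n)\ \ (n\leq B),\qquad p_0(v_{n+1},c_n)\ \ (n<B),$$
$$p_i(u_t,c_{n^t_i})\ \ (t\leq T,\ i=1,2).$$
Follow the run with (A6) and (A7) to derive all $q^t(u_t)$, and finally apply (A8). Call the result $\ins$. In $\ins$ each $S_i$ is a partial function and $\chi_3$ has no match. There is exactly one $e$-atom, one $f$-atom and one $g$-atom.

Consider any derivation of $\ins$ from $\db$. Before $z$ is born there is no $f$-atom, so (A5) has not been applied and no term has both colors. A match of $\chi_0$, $\chi_1$ or $\chi_2$ must identify $v$ and $w$, so it needs a term with both colors. Thus $z$ is not born by (A9). Any application of (A9) would give birth to $z$, so (A9) is never applied.

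The $g$-atom is therefore first produced by (A8), at a step $i$ with $x,z\in F_i$. Each earlier head is a single atom other than the $g$-atom, and no such atom of $\ins$ contains both $x$ and $z$. So step $i$ is not greedy, and the rule set is not $\wgbts$.

The first step of the derivation creates $x$ and $y$, and every other null is born in a bag containing $y$. So $\Lambda_{i-1}$ is connected and step $i$ is not a bridge. By Lemma~\ref{lem:forest}(2), the derivation is not reducible. Hence the rule set is not $\wcdgs$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:post}]
\emph{Case 1: $P$ is unsolvable.} Let $\delta$ derive $\ins$ from an arbitrary database. A step using (B4) or (B5) can be replaced by steps using (B2) and (B3) that add the same atoms. So assume that $\delta$ uses only (B1), (B2), (B3) and (B6).

A \emph{hub} is a null born as $y$ in (B1). An $e$-atom whose second argument is not a hub is in the database. So all steps are guarded by a body atom, except possibly (B6)-steps at hubs. After deleting idle steps, there is at most one such step at each hub.

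Consider a (B6)-step at a hub $y$, with frontier image $\{x,y,z\}$. The null $z$ was born by (B3) at $y$. The terms $v$ with $n_s(y,v)\in\ins$ are nulls. They form a tree, whose root was born with $y$ and whose edges were created by (B2). The root has no incoming $l$-atom, and every other node has exactly one. By the body of (B6), each of the three trees has an edge with a final letter. So each contains a path from the root spelling a complete word $W_s$.

As $P$ is unsolvable, $\mu_{st}(W_s)\neq W_t$ for some $s<t$. Write $\mu=\mu_{st}$. Both words are complete, so neither is a prefix of the other. Let $U$ be the longest prefix of $W_s$ such that $\mu(U)$ is a prefix of $W_t$. Then $U\neq W_s$. Let $\sigma$ be the letter following $U$ in $W_s$, and write $W_t=\mu(U)W'$. Neither of $\mu(\sigma)$ and $W'$ is a prefix of the other. Hence the prefix $V$ of $W'$ of length $\min(|W'|,|\mu(\sigma)|)$ is not a prefix of $\mu(\sigma)$.

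Now create $x$, $y$ and the three roots by (B1). Apply (B4) once for each letter of $U$, creating the parts of the two paths that spell $U$ and $\mu(U)$. Then apply (B5), creating the next parts, which spell $\sigma$ and $V$, together with $z$. In each (B4)- or (B5)-step the frontier is mapped into the bag of the preceding step, so all these steps are greedy.

Doing this for every hub with a (B6)-step gives a greedy derivation of some $\jns\subseteq\ins$, because different hubs involve disjoint sets of nulls. Each step of $\delta$ that gives birth to a null of $\jns$ has its head in $\jns$. Apply Lemma~\ref{lem:replay}. Each replayed step is guarded, or is a (B6)-step at a hub. In the latter case $\{x,y,z\}$ lies in the bag of an earlier (B5)-step. So the resulting derivation of $\ins$ is greedy.

\medskip\noindent\emph{Case 2: $P$ is solvable.} Take complete words with $\mu_{st}(W_s)=W_t$ for all $s<t$. Starting from $\{d(c)\}$, apply (B1) once. Use (B2) to create one path spelling $W_s$ on each track $s$. Then apply (B3) and (B6) once each. Call the result $\ins$, and let $\omega(v)$ be the word spelled from the root of a track to its node $v$.

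Suppose $\ins$ has a greedy derivation. There is one $e$-atom, so (B1) is used once. An $l$-atom can only be produced when its second argument is born. So (B1) creates the three roots, and at any time the existing nodes of a track form an initial segment of its path. A track can only be extended at its last existing node.

There is one $f$-atom, so exactly one step uses (B3) or (B5), and this step gives birth to $z$. The first (B6)-step needs an earlier bag containing $x$ and $z$. Hence $z$ is born by (B5), and all steps before its birth use (B1), (B2) or (B4).

We claim that each (B4)- or (B5)-step up to and including the birth of $z$ satisfies $\omega(v)=\mu_{st}(\omega(u))$, where $s<t$ are its tracks and $u,v$ are the nodes it extends. We use induction on the step. By greediness, an earlier bag contains $x$, $u$ and $v$. This cannot be the bag of a (B2)-step. If it is the bag of (B1), both words are empty. Otherwise it belongs to a (B4)-step, necessarily for the same two tracks, which extended nodes $u',v'$ by $\sigma'$ and $\mu_{st}(\sigma')$. Since $u$ and $v$ are the last existing nodes of their tracks, they are the ends of these extensions. By the induction hypothesis,
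$$\omega(v)=\omega(v')\,\mu_{st}(\sigma')=\mu_{st}(\omega(u')\,\sigma')=\mu_{st}(\omega(u)).$$

Apply the claim to the (B5)-step, with its letter $\sigma$ and word $V$. The word $\omega(u)\sigma$ is a prefix of $W_s$, so $\omega(v)\mu_{st}(\sigma)$ is a prefix of $W_t$. So is $\omega(v)V$. As $|V|\leq|\mu_{st}(\sigma)|$, the word $V$ is a prefix of $\mu_{st}(\sigma)$. This contradicts the definition of (B5). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:kb}]
The second statement follows from Lemmas~\ref{lem:upper} and~\ref{lem:post}.

For the first, let $\kb=(\db,\rs)$ be single-head, with set of constants $C$ and maximal arity $a$. Call an instance \emph{good} if it has a greedy derivation from $\kb$. The database $\db$ is good. By induction on derivations, $\kb$ fails to be weakly greedy if and only if
\begin{quote}
$(*)$ there are a good instance $\jns$ and an atom $\alpha\notin\jns$, produced from $\jns$ by one rule application, such that $\jns\cup\{\alpha\}$ is not good.
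\end{quote}

We represent a finite instance over the predicates and constants of $\kb$ by its incidence structure. Its elements are the atoms, the nulls and the members of $C$. Unary relations identify each constant and give the predicate of each atom. For $j\leq a$, a binary relation links an atom to its $j$-th argument. Being such a structure is a first-order property.

The instance $\jns\cup\{\alpha\}$ in $(*)$ has an incidence structure of treewidth at most $2a+|C|$. To see this, take a greedy derivation of $\jns$ and attach each step $i$ to some $j<i$ with $F_i\subseteq N_j$. The sets $N_i\cup C$ then form a tree decomposition of $\jns$, as in~\cite{RTBM14}, and $|N_i|\leq a$. Add the terms of $\alpha$ to all these sets. Finally, for each atom add a leaf containing that atom and its terms.

It remains to express $(*)$ in MSO. We claim that a finite set $X$ of atoms is good if and only if $\db\subseteq X$ and there are pairwise disjoint sets $B_\rho\subseteq X$, one for each rule $\rho$ with existential variables, satisfying the following conditions.
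\begin{enumerate}
\item[(i)] Each $\beta\in B_\rho$ is the image of $\head(\rho)$ under a substitution that sends the existential variables to distinct nulls, none of which is the image of a frontier variable. We say that $\beta$ \emph{owns} these nulls. No null is owned by two atoms.
\item[(ii)] Every closed set $Y$ with $\db\subseteq Y\subseteq X$ equals $X$.
\end{enumerate}
Here $Y$ is \emph{closed} if it contains every $\beta\in X$ for which there are a rule $\rho$ and a homomorphism $h$ from $\body(\rho)$ to $Y$ such that:
\begin{itemize}
\item the nulls of $h(\fr(\rho))$, if any, occur in one atom of $Y$;
\item $\beta$ is the image of $\head(\rho)$ under an extension of $h$;
\item $\rho$ has no existential variables, or $\beta\in B_\rho$.
\end{itemize}

If $X$ has a greedy derivation, let $B_\rho$ consist of the atoms produced by $\rho$ in it. Condition (i) holds because each null is born once. Greedy steps are guarded when all rules are single-head, so (ii) follows by induction on the derivation.

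Conversely, by (ii) we can pass from $\db$ to $X$ by adding one new atom at a time, each as required by closedness. Throughout, every null of the current set is owned by an atom of the current set. So when a new atom $\beta\in B_\rho$ is added using $\rho$, the nulls it owns are fresh, by (i). Each addition is therefore a guarded derivation step, and $X$ is good.

The conditions of the claim are MSO-expressible, and being produced by one rule application is first-order expressible. So we can compute an MSO sentence whose finite models represent the instances $\jns\cup\{\alpha\}$ of $(*)$. It has a finite model of treewidth at most $2a+|C|$ exactly when $\kb$ is not weakly greedy, and this is decidable. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(1) The four classes coincide by Theorems~\ref{thm:collapse} and~\ref{thm:graphs}(2). For decidability we use Marnette's critical database~\cite{Mar09}. Let $\db^*$ consist of all atoms over the predicates of $\rs$ whose arguments are constants of $\rs$ or one further constant $*$.

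Take a derivation from any database, ignoring predicates that do not occur in $\rs$. Replace every constant outside $\rs$ by $*$, and add $\db^*$ to each instance. This gives a derivation from $(\db^*,\rs)$ with the same sets $N_i$ and $F_i$. So $\rs$ is $\gbts$ if and only if $(\db^*,\rs)$ is greedy. By Theorem~\ref{thm:collapse}, this holds if and only if $(\db^*,\rs)$ is weakly greedy, which is decidable by Theorem~\ref{thm:kb}.

(2) Both problems are in $\Pi^0_1$ by Lemma~\ref{lem:upper}. If $a\geq3$, each $\rs_m$ is an $(a,k)$-rule set. If $k\geq2$, each $\rs'_m$ is one. By Lemma~\ref{lem:machine}, non-halting of $\mach$ reduces to both problems. These rule sets are constant-free and have a fixed signature, and only the rule (A6) depends on $m$. \qed
\end{proof}

\end{document}
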